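# Hiding Circular Orderings from Laplacian Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** One Laplacian eigenvector is enough to sort a strict Robinson matrix. Recanati, Kerdreux and d'Aspremont proved a circular counterpart for circulant matrices, with two eigenvectors, and proposed using embeddings of higher dimension. We show that, in the worst case over strict circular Robinson matrices of size $n\ge4$, no dimension below $n-1$ is enough. Two such matrices can have different orders while their Laplacians differ only in the largest eigenvalue. If the top five eigenpairs are withheld and $n\ge13$, the two orders can be arbitrary apart from a common arc of eight items. If the top $r\ge5$ are withheld, the largest number of orders that can remain possible is $\exp\Theta(r\log n)$. For matrices of bandwidth $b\le n-2$ with a unique order, at least $b$ eigenpairs are needed in the worst case.

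## 1 Introduction

Seriation asks for an ordering of $n$ items, given their pairwise similarities, in which similar items are close. For bacterial genomes, cell cycles and tomographic projections, the ordering to be found is circular. Spectral methods replace the similarity matrix by a few eigenvectors of its Laplacian and read the ordering from them. We study what can be lost in this replacement.

A similarity matrix $A$ is symmetric and nonnegative, with a connected graph. Circular orders are taken up to rotation and reflection. The structural assumptions are the following.

**Definition 1.1.** A linearly ordered set of items is *Robinson* for $A$ if $A_{ik}\le\min(A_{ij},A_{jk})$ whenever $i<j<k$. It is *strictly Robinson* if these inequalities are strict. We call $A$ a (strict) *R-matrix* if some linear order of all the items is (strictly) Robinson.

**Definition 1.2.** We call $A$ a (strict) *circular R-matrix with order $\sigma$* if any two items are the endpoints of an arc of $\sigma$ that is (strictly) Robinson.

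This is the notion studied by Carmona et al. (2023). A strict circular R-matrix has exactly one order (Lemma A.1). Definition 1.2 implies the weaker condition of Armstrong et al. (2021),

$$A_{ik}\le\max(A_{ij},A_{il})\quad\text{for all } i,j,k,l \text{ in circular order},\tag{1}$$

with strict inequality in the strict case. Condition (1) is the shift-invariant form of the row unimodality assumed by Recanati et al. (2018). The order of a matrix always refers to Definition 1.2, and we indicate when a result also covers (1).

Recanati et al. (2018) showed that two eigenvectors recover the order of a *circulant* circular R-matrix. They also gave experimental evidence that further eigenvectors help. It is natural to hope that the circulant assumption can be dropped at the cost of a few more dimensions. We prove that the cost is the entire spectrum.

In Section 2 we recall the known guarantees. In Section 3 we construct circular R-matrices with different orders and the same Laplacian embedding, first dense and then banded. In Section 4 we bound from above and below the number of orders that an embedding can leave undecided, and deduce a lower bound for approximate recovery. Section 5 gives a small explicit example. The proofs are in the Appendix.

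## 2 Related Work

### 2.1 Spectral Ordering on the Line

Let $L_A=\operatorname{diag}(A\mathbf 1)-A$ have eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ and orthonormal eigenvectors $f_0,\dots,f_{n-1}$. Atkins et al. (1998) proved that an R-matrix has a monotone Fiedler vector $f_1$. For a strict R-matrix, their Perron–Frobenius argument shows that $\lambda_1$ is simple and that $f_1$ is strictly monotone. No regularity of the entries is required.

### 2.2 Laplacian Embedding and Circular Orders

The $d$-dimensional Laplacian embedding ($d$-LE) sends item $i$ to $(f_1(i),\dots,f_d(i))$. Coifman et al. (2008) sort the angles of the 2-LE, guided by the convergence of graph Laplacians for points sampled on a closed curve. Wu et al. (2026) study several normalizations in such a sampling model.

The closest result to ours is Theorem 3.2 of Recanati et al. (2018): for a circulant circular R-matrix (with $\lambda_2<\lambda_3$), the 2-LE is a regular polygon in the correct order. Concas et al. (2022) examine the orderings produced by a double Fiedler value. We know of no earlier lower bound on the dimension that circular seriation requires.

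When the matrix itself is available, strict circular seriation is solved efficiently by combinatorial algorithms (Armstrong et al., 2021; Carmona et al., 2023). The obstruction below is therefore created by the embedding.

### 2.3 Normalization

Our examples are stated for $L_A$. Replacing every matrix of a finite family by $I-\kappa L_A$, with one small $\kappa>0$, multiplies the off-diagonal entries and the Laplacians by $\kappa$. The new matrices are positive definite and doubly stochastic, with their largest entries on the diagonal. For them the unnormalized, symmetric, random-walk and degree-reweighted Laplacians coincide. Since the definitions leave the diagonal free, our lower bounds hold for each of these normalizations.

## 3 Circular Robinson Matrices with a Common Embedding

We let a spectral method see the eigenvalues as well as the eigenvectors. This covers the commute-time and diffusion scalings of the $d$-LE.

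**Definition 3.1.** A family of similarity matrices *shares its first $d$ eigenpairs* if each member has $\lambda_d<\lambda_{d+1}$, and $(\lambda_k,f_k)_{1\le k\le d}$ can be chosen to be the same for all members.

### 3.1 One missing eigenvalue

All $n-1$ eigenpairs determine $L_A$, and hence the order. No smaller dimension does.

**Theorem 3.2.** *Let $\sigma$ be a circular order of $n\ge4$ items, and let $\sigma'$ be obtained by reversing an arc $C$ with $2\le|C|\le n-2$. There are strict circular R-matrices with positive entries and orders $\sigma,\sigma'$ that share their first $n-2$ eigenpairs. No circular order satisfies (1) for both matrices.*

The two Laplacians also have the same last eigenvector, so they differ only in $\lambda_{n-1}$.

Exchanges of adjacent items connect any two circular orders. It follows that *no nonconstant function of the order can be computed from the first $n-2$ eigenpairs on all strict circular R-matrices*. For instance, one cannot always decide whether two given items are neighbors.

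### 3.2 A bounded number of missing eigenpairs

The two orders of Theorem 3.2 are still closely related. Our main result shows that withholding four more eigenpairs lets them be almost unrelated.

**Theorem 3.3.** *Let $n\ge13$, and let $\sigma,\sigma'$ be any two circular orders that have a common arc of eight items, identically ordered. There are strict circular R-matrices with positive entries and orders $\sigma,\sigma'$ that share their first $n-6$ eigenpairs.*

*More generally, if $n\ge4s+5$, any $s$ orders with such a common arc of $2s+4$ items are realized by matrices of this kind that share all but their top $2s+1$ eigenpairs.*

The construction cuts the circle into the arc $C$ to be permuted, a short arc $H$ and one item $q$. Moving forward in $C$ must increase the similarity to $H$ and decrease the similarity to $q$. On a circle, a vector $h$ that is positive on $H$ and negative at $q$ can lie in the top part of the spectrum. We write these variations along $h$, where the embedding does not see them.

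The similarities inside $C$ must be hidden too. We encode them in a low-dimensional space of vectors on $C$ and make a copy of that space on $H$. Sums of a vector and its copy go into the visible spectrum, with weights that do not depend on the order. Their differences go into the hidden spectrum and carry the order.

### 3.3 Banded matrices

Overlap matrices in genome assembly are sparse. We say that a circular R-matrix has *bandwidth at most $b$* if $A_{ij}=0$ whenever $i$ and $j$ are more than $b$ steps apart on the circle.

**Theorem 3.4.** *Let $1\le d<b\le n-2$. Fix a circular order and an arc $C$ of $b-d+1$ items. The $(b-d+1)!$ orders obtained by permuting $C$ are realized by circular R-matrices of bandwidth at most $b$ that share their first $d$ eigenpairs. Moreover:*

1. *The shared eigenvectors are constant on $C$.*
2. *Each matrix becomes an R-matrix when one symmetric pair of entries is set to zero.*
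3. *If $b\le n-3$, each matrix has only one order satisfying (1). If $b=n-2$, the matrices are strict, with positive off-diagonal entries.*

Thus the single entry that closes a chain into a cycle can raise the required dimension to the bandwidth.

### 3.4 Perturbation analysis

The strict examples do not depend on multiple eigenvalues or on ties in the embedding. The ambiguous spectral data contain an open set.

**Proposition 3.5.** *Suppose that finitely many strict circular R-matrices with positive off-diagonal entries share their first $d$ eigenpairs $(\lambda_k,f_k)$. Let $\lambda_1'\le\dots\le\lambda_d'$ and orthonormal $f_1',\dots,f_d'\perp\mathbf 1$ be close enough to them. Then the same orders are realized by strict circular R-matrices that share $(\lambda_k',f_k')$ as their first $d$ eigenpairs.*

In particular, the shared eigenvalues can be made simple and the embedded points distinct. We can even prescribe the shape of the embedding.

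**Corollary 3.6.** *Let $1\le d\le n-3$, and take any configuration of $n-d-1$ points in $\mathbb R^d$. Up to translation and scaling, it is the $d$-LE of an arc $C$ in a strict circular R-matrix of size $n$. This holds for every prescribed order of $C$, with the same $d$-LE for all orders.*

The embedding can therefore lay all but $d+1$ items along a small, perfect filament that is unrelated to their order.

## 4 Limits on Recovering the Ordering

Let $N(n,r)$ be the largest number of distinct orders in a family of strict circular R-matrices that shares all but its top $r$ eigenpairs, that is, its first $n-1-r$.

**Theorem 4.1.** *For $5\le r\le n-2$,*

$$(n/11)^{r-4}\ \le\ N(n,r)\ \le\ n^{r+2}\,(en/r)^{3r+2}.$$

*The upper bound remains valid if the matrices are only required to satisfy (1) strictly.*

As $n\to\infty$, uniformly in this range, we obtain

$$\log N(n,r)=\Theta(r\log n)\qquad\text{and}\qquad\log N(n,r)=r\log n+O(n).$$

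A circular order takes $n\log_2n+O(n)$ bits to describe. Withholding a fixed fraction of the eigenpairs thus withholds, in the worst case, asymptotically the same fraction of these bits.

Approximate recovery is limited as well. Define the *agreement* of two circular orders as the fraction of four-item sets on which they induce the same circular order. Four items have three circular orders, so a random guess has expected agreement $1/3$.

**Corollary 4.2.** *Let $6\le r\le\sqrt n$ and $d\le n-1-r$. Every method, randomized or not, that sees only the first $d$ eigenpairs has expected agreement at most $1/3+O(1/r)$ with the order of some strict circular R-matrix.*

Whenever $n-d\to\infty$, such a method is asymptotically no better than chance in the worst case. This applies to Algorithm 2 of Recanati et al. (2018). It also applies to their Algorithm 3 without the step that merges disconnected components, since that step reads $A$ again.

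## 5 A Numerical Example

The smallest case of Theorem 3.2 can be checked by hand. The vectors

$$u=(-4,-3,8,-1),\qquad w=(-7,6,-1,2),\qquad v=(1,3,1,-5)$$

are orthogonal to each other and to $\mathbf 1$. For $A=650\,\mathbf 1\mathbf 1^T+20\,uu^T-\mu\,vv^T$, they are eigenvectors of $L_A$ with eigenvalues $800$, $2600$ and $2600+36\mu$.

| $\mu$ | $A_{12}$ | $A_{13}$ | $A_{14}$ | $A_{23}$ | $A_{24}$ | $A_{34}$ | $\lambda_1,\lambda_2,\lambda_3$ | order |
|---|---|---|---|---|---|---|---|---|
| 1 | 887 | 9 | 735 | 167 | 725 | 495 | 800, 2600, 2636 | $(1,2,3,4)$ |
| 3 | 881 | 7 | 745 | 161 | 755 | 505 | 800, 2600, 2708 | $(2,1,3,4)$ |

The arcs $(1,2,3)$ and $(4,1,2)$ are strictly Robinson for the first matrix. The arcs $(3,4,2)$ and $(4,2,1)$ are strictly Robinson for the second.

## 6 Conclusion

For strict Robinson matrices, the worst-case embedding dimension needed for seriation is $1$ on the line and $n-1$ on the circle. Any extension of the circulant guarantee of Recanati et al. (2018) must therefore assume more than the circular Robinson property, or use more than the Laplacian embedding.

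Our examples have entries that vary on several scales. They do not contradict consistency results for smooth kernels, or the practical benefit of extra dimensions. We do not know whether five is the least constant in Theorem 3.3, or whether $O(b)$ eigenpairs suffice at bandwidth $b$.

---

# Appendix

**Notation.** For a set $S$ of items, $U_S$ is the space of vectors supported on $S$ whose entries sum to zero. "Increasing" and "decreasing" are meant strictly. If a vector $g$ is constant on $S$, then $g_S$ denotes that constant. All families are finite, so a parameter taken small or large enough is taken the same for the whole family.

## A Preliminary Lemmas

### A.1 Robinson orders

The first lemma is known (Carmona et al., 2023). We include a proof for completeness.

**Lemma A.1.** *If $A$ is a strict circular R-matrix with order $\sigma$, it is not a circular R-matrix with any other order.*

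**Proof.** Two items are neighbors exactly when no other pair separates them. Hence another order $\tau$ differs from $\sigma$ on four items, which we can name so that $\sigma$ induces $(i,j,k,l)$ and $\tau$ induces $(i,j,l,k)$. Definition 1.2 for $\sigma$ gives $\max(A_{ik},A_{jl})<\max(A_{il},A_{jk})$. For $\tau$ it would give $\max(A_{il},A_{jk})\le\max(A_{ik},A_{jl})$. ∎

A *Robinson pair* for a linearly ordered set $S$ is a pair $x,y\in U_S$ such that $x$ is increasing on $S$ and $S$ is strictly Robinson for $R=xx^T+yy^T$. Scaling both vectors by a positive number preserves this property. If $|S|\le2$, any increasing $x\in U_S$ forms such a pair with $y=0$.

**Lemma A.2.** *Let $S=(1,\dots,m)$ with $m\ge3$. There is $\theta^*>0$, depending only on $m$, such that any angles $0\le\theta_2<\dots<\theta_{m-1}\le\theta^*$ give a Robinson pair by setting $x_i=\sin\theta_i$ and $y_i=\cos\theta_i$ for $1<i<m$, and*

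$$x_1=-m-\tfrac12\sum_i\sin\theta_i,\qquad x_m=m-\tfrac12\sum_i\sin\theta_i,\qquad y_1=y_m=-\tfrac12\sum_i\cos\theta_i.$$

**Proof.** Both vectors sum to zero, and $x$ is increasing for small $\theta^*$. On the interior items, $R_{ij}=\cos(\theta_i-\theta_j)$ satisfies the strict Robinson inequalities.

Put $c=(m-2)/2$. As $\theta^*\to0$, we have, uniformly for interior $i,j$,

$$R_{ij}\to1,\qquad R_{1i},R_{im}\to-c,\qquad R_{1m}\to c^2-m^2<-c.$$

The derivative of $\theta\mapsto x_m\sin\theta+y_m\cos\theta$ tends uniformly to $m$ on $[0,\theta^*]$, so $R_{im}$ is increasing in the interior item $i$. Likewise $R_{1i}$ is decreasing. These facts cover all triples that contain $1$ or $m$. ∎

### A.2 Three blocks

In this subsection and in Appendices B and C, the items are split into nonempty linearly ordered sets $C$ and $H$ and one further item $q$.

**Lemma A.3.** *Suppose that a symmetric matrix $M$ satisfies the following.*

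- *(a) $M_{ij}>M_{ik}$ whenever $i\ne j$ both lie in $C$, or both lie in $H$, and $k$ lies outside that set.*
- *(b) $C$ and $H$ are strictly Robinson.*
- *(c) As a function of $i\in C$, $M_{ik}$ is increasing for $k\in H$ and decreasing for $k=q$.*
- *(d) As a function of $i\in H$, $M_{ik}$ is decreasing for $k\in C$ and increasing for $k=q$.*

*Then $M+c\mathbf 1\mathbf 1^T$, for $c$ large, is a strict circular R-matrix with order $(C,H,q)$.*

**Proof.** Each of the arcs $(C,H)$, $(H,q)$ and $(q,C)$ is strictly Robinson. Indeed, a triple within one block is covered by (b). For any other triple in such an arc, one inequality is (a) and the other is (c) or (d). Any two items lie in one of the three arcs, and they are the endpoints of a sub-arc of it. ∎

**Lemma A.4.** *For $a>0$, define $h$ by $h_C=a$, $h_H=1$ and $h_q=-(a|C|+|H|)$, so that $h\perp\mathbf 1$. There is a vector $g\perp\mathbf 1,h$, constant on each block, such that*

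$$g_C<0<g_H,\qquad g_C<g_q<g_H,\qquad\operatorname{sign}g_q=\operatorname{sign}(1-a).$$

*In particular, $gg^T$ satisfies (a).*

**Proof.** Let $\omega=|H|/(a|C|+|H|)\in(0,1)$. The vector with values $0,1,\omega$ on $C,H,q$ is orthogonal to $h$. Subtract its mean $(|H|+\omega)/n\in(0,1)$ to obtain $g$. Then $ng_q=(n-1)\omega-|H|$, which has the sign of $1-a$. ∎

Both $g$ and $h$ are orthogonal to $U_C$ and $U_H$.

### A.3 Matrices with the same positive part

**Lemma A.5.** *Let $V\subset\mathbf 1^\perp$ have dimension $r\ge1$. Let $P\succeq0$ vanish on $V$ and on $\mathbf 1$, and let each $N_\sigma\succeq0$ have range $V$. For $c$ large, the matrices $A_\sigma=c\mathbf 1\mathbf 1^T+P-N_\sigma$ have positive entries and share their first $n-1-r$ eigenpairs.*

**Proof.** All row sums equal $cn$, so $L_{A_\sigma}=cnI-c\mathbf 1\mathbf 1^T-P+N_\sigma$. This matrix preserves $V$ and $V^\perp$. On $V^\perp$ it does not depend on $\sigma$, and its eigenvalues are at most $cn$. On $V$ its eigenvalues exceed $cn$. ∎

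## B Proof of Theorem 3.2

The idea is to let the lowest and the highest nontrivial eigenvectors favor opposite orientations of $C$, so that the last eigenvalue decides between them.

Write $\sigma=(C,H,q)$, and take $g,h$ from Lemma A.4 with $a=2$. Both vectors are positive on $H$ and negative at $q$. Take Robinson pairs $(x,x')$ for $C$ and $(z,z')$ for $H$, and let $R$ be the sum of their two matrices. For positive parameters $\beta,\eta,\varepsilon,\mu$, set

$$v=h+\varepsilon(x+z),\qquad\Pi=I-vv^T/\|v\|^2,$$

$$P=\Pi\big[(g+\varepsilon\beta x)(g+\varepsilon\beta x)^T+\eta R\big]\Pi,\qquad M(\mu)=P-\mu vv^T.$$

We have $v\perp\mathbf 1$, $P\succeq0$ and $Pv=P\mathbf 1=0$. Lemma A.5 therefore applies, with $V=\mathbb Rv$, to any two values of $\mu$.

**Expansion in $\varepsilon$.** We have $\langle g+\varepsilon\beta x,v\rangle=O(\varepsilon^2)$ and $Rv=\varepsilon R(x+z)$. With $y=R(x+z)/\|h\|^2$, this gives

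$$M(\mu)=gg^T-\mu hh^T+\eta R+\varepsilon(\Gamma+\Gamma^T)+O(\varepsilon^2),$$

$$\Gamma=\beta xg^T-\mu(x+z)h^T-\eta\,yh^T.$$

Let $i<j$ lie in one block and let $k$ lie outside it. Then $\Gamma_{ki}=\Gamma_{kj}$, and the terms of order zero agree at $(i,k)$ and $(j,k)$. Hence

$$\frac{M(\mu)_{jk}-M(\mu)_{ik}}{\varepsilon}=O(\eta+\varepsilon)+\begin{cases}(x_j-x_i)(\beta g_k-\mu h_k),&i,j\in C,\\-\mu\,(z_j-z_i)\,h_k,&i,j\in H.\end{cases}\tag{2}$$

**Choice of parameters.** Since $g_q<0$, the matrix $M=gg^T$ satisfies (a) and also

$$M_{qi}>M_{ql}\qquad(i\in C,\ l\in H).\tag{3}$$

Choose $\mu_2>0$ so that $gg^T-\mu hh^T$ satisfies (a) and (3) for $0\le\mu\le\mu_2$. Then choose $\beta$, and after it $\mu_1\in(0,\mu_2)$, so that

$$\mu_1|h_k|<\beta|g_k|<\mu_2|h_k|\qquad(k\notin C).$$

Finally take $\eta$ small, and then $\varepsilon$ small.

Both $M(\mu_1)$ and $M(\mu_2)$ satisfy (a) and (3). They satisfy (b), because each diagonal block is a constant plus $\eta R+O(\varepsilon)$. They satisfy (d) by (2). Again by (2), $M(\mu_1)$ satisfies (c), while $M(\mu_2)$ satisfies (c) with $C$ reversed. Lemma A.3 gives the orders $\sigma$ and $\sigma'$.

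**Condition (1).** Take $i<j$ in $C$ and $l\in H$, and consider a circular order of $\{i,j,l,q\}$ that satisfies (1) for $M(\mu_1)$. By (a), $i$ is not opposite $j$. By (c) and (3), $q$ is not opposite $i$. So $q$ is opposite $j$. For $M(\mu_2)$, the same argument places $q$ opposite $i$. ∎

## C Proof of Theorem 3.3

We prove a more general statement, which is used again in Appendix F.

**Proposition C.1.** *Let $W\subset U_C$ have dimension $r-1\ge1$, and let $|H|\ge r+2$. Let $\Sigma$ be a set of linear orders of $C$, each of which has a Robinson pair in $W$. Then the orders $(\pi,H,q)$, $\pi\in\Sigma$, are realized by strict circular R-matrices with positive entries that share all but their top $r$ eigenpairs.*

**Proof.** Fix a Robinson pair $(z,z')$ for $H$, with matrix $R_H$. The space $U_H\cap\{z,z'\}^\perp$ has dimension at least $r-1$. Choose $X,Y\in\mathbb R^{n\times(r-1)}$ with orthonormal columns, those of $X$ spanning $W$ and those of $Y$ lying in that space. Set

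$$S=X+Y,\qquad D=X-Y.$$

Then $S^TD=0$, and the rows of $S$ and $D$ indexed by $C$ are those of $X$.

For $\pi\in\Sigma$, take a Robinson pair in $W$ with first vector $x_\pi$ and matrix $R_\pi$, scaled so that $\|R_\pi\|<1$. Write $x_\pi=X\xi_\pi$ and $R_\pi=X\rho_\pi X^T$, so that $I-\rho_\pi\succ0$.

**The hidden part.** Let $h$ be as in Lemma A.4, for some $a\in(0,1)$ chosen below. Define

$$N_\pi=\begin{pmatrix}D&h\end{pmatrix}\begin{pmatrix}I-\rho_\pi&-\beta\xi_\pi\\-\beta\xi_\pi^T&\mu\end{pmatrix}\begin{pmatrix}D&h\end{pmatrix}^T,\qquad K_\pi=SS^T-N_\pi.$$

The matrix $K^0_\pi=SS^T-D(I-\rho_\pi)D^T$ does not depend on $a,\beta,\mu$, and it equals $R_\pi$ on $C\times C$. For $i,j\in C$ and $k\notin C$, we obtain

$$(K_\pi)_{ik}=(K^0_\pi)_{ik}+\beta h_k\,x_\pi(i)+(\text{a term independent of }i),\tag{4}$$

$$(K_\pi)_{ij}=(R_\pi)_{ij}+\beta a\,\big(x_\pi(i)+x_\pi(j)\big)-\mu a^2.\tag{5}$$

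We fix the parameters in the following order.

1. For every $a$ we have $h_H=1$ and $h_q\le-1$. By (4), we can fix $\beta$ so large that $K_\pi$ satisfies (c) for the order $\pi$, whatever $a$ and $\mu$ are.
2. By (5), we can then fix $a\in(0,1)$ so small that $\pi$ is strictly Robinson for $K_\pi$, whatever $\mu$ is.
3. We then fix $\mu$ so large that the middle factor of every $N_\pi$ is positive definite.

Every $N_\pi$ is now positive semidefinite, and its range is the $r$-dimensional space $V\subset\mathbf 1^\perp$ spanned by $h$ and the columns of $D$.

**The visible part.** Take $g$ from Lemma A.4. Since $a<1$, we have $g_C<0<g_q$. Set

$$P_0=(g+\delta z)(g+\delta z)^T+\eta R_H,$$

with $\eta>0$ small and then $\delta>0$ small. This matrix satisfies (a), and $H$ is strictly Robinson for it. It satisfies (d), because $(P_0)_{ik}=(g_H+\delta z_i)g_k$ for $i\in H$ and $k\notin H$. Its rows indexed by $C$ are all equal.

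**Combining the two.** Let $M_\pi=P_0+\varepsilon K_\pi$ with $\varepsilon>0$ small. The strict inequalities just listed for $P_0$ persist. Since the rows of $P_0$ on $C$ are equal, $M_\pi$ inherits from $K_\pi$ both (c) and the strict Robinson property of $\pi$. So $M_\pi$ satisfies the hypotheses of Lemma A.3 for the order $(\pi,H,q)$.

Finally, $M_\pi=P-\varepsilon N_\pi$, where $P=P_0+\varepsilon SS^T\succeq0$ does not depend on $\pi$. The vectors $g,z,z'$ and the columns of $S$ are orthogonal to $\mathbf 1$, to $h$ and to the columns of $D$. Hence $P$ vanishes on $\mathbf 1$ and on $V$, and Lemma A.5 applies. ∎

**Proof of Theorem 3.3.** Write the common arc as $(H,q)$ with $|H|=2s+3$, and let $C$ be its complement. Choose a Robinson pair for each of the $s$ induced orders of $C$. Since $\dim U_C=n-2s-5\ge2s$, these vectors lie in a subspace $W\subset U_C$ of dimension $2s$. Apply Proposition C.1 with $r=2s+1$. The first statement is the case $s=2$. ∎

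## D Proof of Theorem 3.4

We start from a matrix in which the items of $C$ are twins. Vectors of $U_C$ are then eigenvectors, a standard fact (see Merris, 1998). We separate the twins by a perturbation that annihilates the first eigenvectors.

Write the order as $(C,H,u_1,\dots,u_\ell)$, where $|H|=d-1$, possibly zero, and $\ell=n-b\ge2$. Put $G=C\cup H$ and $Q=\{u_1,\dots,u_\ell\}$. Let $s_i=0$ on $C$, and let $s_i$ take the values $1,\dots,d-1$ along $H$. For $t>5d$, define a symmetric matrix $B$ as follows:

- $B_{ij}=t$ for distinct $i,j\in C$, and $B_{u_ku_{k+1}}=t$ for $1\le k<\ell$;
- $B_{ij}=5d-|s_i-s_j|$ for the other pairs of distinct items of $G$;
- $B_{iu_\ell}=3d-s_i$ and $B_{iu_1}=1+s_i$ for $i\in G$;
- all other entries are zero.

The arcs $(u_\ell,C,H)$ and $(C,H,u_1)$ are Robinson. The only ties in their inequalities compare $B_{ik}$ with $B_{jk}$ for $i,j\in C$.

### D.1 The first eigenvectors

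Write $L_B=tL_1+L_2$. Here $L_1$ is the Laplacian of the clique on $C$ together with the path on $Q$, and $L_2\succeq0$ does not depend on $t$. The kernel of $L_1$ consists of the vectors constant on $C$ and on $Q$, and has dimension $d+1$.

By the Courant–Fischer theorem, $\lambda_d\le\|L_2\|$, while $\lambda_{d+1}\to\infty$ as $t\to\infty$. Let $E_t=\operatorname{span}(f_0,\dots,f_d)$. A unit vector $f\in E_t$ satisfies $f^TL_1f\le\|L_2\|/t$, so $E_t\to\ker L_1$. The matrix $L_B$ acts on $U_C$ as a scalar that is at least $t|C|$. Hence $E_t\perp U_C$ for large $t$, which will give assertion 1.

**Lemma D.1.** *For large $t$, there is a vector $p\perp E_t$ that is positive on $G\cup\{u_1\}$, negative at $u_\ell$, and zero elsewhere.*

**Proof.** Let $\psi(u_k)=(\ell+1)/2-k$, and let $\psi=0$ on $G$. Then $\psi\perp\ker L_1$, and

$$L_B\psi=t(e_{u_1}-e_{u_\ell})+L_2\psi.$$

This vector is supported on $G\cup\{u_1,u_\ell\}$. Its entry at $i\in G$ is $\frac{\ell-1}{2}(B_{iu_\ell}-B_{iu_1})$, which is positive and independent of $t$. It therefore has the required signs for large $t$.

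For a unit vector $f\in E_t$, the vector $L_Bf$ lies in $E_t$ and has norm at most $\|L_2\|$. Since $E_t\to\ker L_1$, we get $\langle L_B\psi,f\rangle=\langle\psi,L_Bf\rangle\to0$, uniformly in $f$. So the projection of $L_B\psi$ on $E_t$ tends to zero.

Let $F$ be the $(d+1)$-dimensional space of vectors supported on $G\cup\{u_\ell\}$ and constant on $C$. Orthogonal projection maps $F$ bijectively onto $\ker L_1$. For large $t$ it thus maps $F$ onto $E_t$ with a uniformly bounded inverse. Subtracting from $L_B\psi$ a suitable vector of $F$, of norm $o(1)$, gives $p$. ∎

### D.2 Separating the twins

Fix a large $t$. For each order $\pi$ of $C$, take a Robinson pair with first vector $x_\pi$ and matrix $R_\pi$. Set

$$K_\pi=R_\pi+\beta(x_\pi p^T+px_\pi^T),\qquad A_\pi=B+\varepsilon K_\pi,$$

where $\beta>0$ is so small that $\pi$ is strictly Robinson for $K_\pi$. Reset the diagonal of $A_\pi$ to zero, which does not affect its Laplacian.

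The matrix $K_\pi$ vanishes on $E_t$, and $E_t$ contains $\mathbf 1$. Therefore $L_{A_\pi}=L_B-\varepsilon K_\pi$. For small $\varepsilon$ the gap after $\lambda_d$ persists, so the matrices $A_\pi$ share their first $d$ eigenpairs. They have the same zero pattern as $B$, and hence bandwidth at most $b$.

For $i\in C$ and $k\notin C$, we have $(A_\pi)_{ik}=B_{ik}+\varepsilon\beta p_kx_\pi(i)$. By the signs of $p$ and the choice of $\beta$, every tie is broken in the correct direction. So the arcs $(u_\ell,\pi,H)$ and $(\pi,H,u_1)$ are strictly Robinson.

Every nonzero entry lies within one of these two arcs or joins consecutive items of $Q$. Once the entry $\{u_{\ell-1},u_\ell\}$ is set to zero, the linear order $(u_\ell,\pi,H,u_1,\dots,u_{\ell-1})$ is therefore Robinson. This proves assertion 2. It also shows that $A_\pi$ is a circular R-matrix with the required order, because $u_{\ell-1}$ and $u_\ell$ are neighbors. If $\ell=2$, the two strict arcs contain all other pairs, so $A_\pi$ is strict, with positive off-diagonal entries.

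It remains to prove uniqueness when $\ell\ge3$. Write $A=A_\pi$, and let $\tau$ satisfy (1). Then every *ball* $\{i\}\cup\{j\ne i:A_{ij}>c\}$ is an arc of $\tau$. The sets $\{u_1,u_2\}$, $\{u_{\ell-1},u_\ell\}$ and $\{u_{k-1},u_k,u_{k+1}\}$ are balls. Their union $Q$ is thus an arc. Intersecting them inside $Q$ shows that each $u_k$ is a neighbor of $u_{k+1}$.

So $\tau$ runs through $u_1,\dots,u_\ell$ and then through $G$. Since $A_{u_\ell u_1}=0$, condition (1) forces the entries $A_{u_\ell i}$, $i\in G$, to be nonincreasing along $\tau$. These entries are distinct, so $\tau$ orders $G$ as $(\pi,H)$. ∎

## E Perturbation Analysis

**Proof of Proposition 3.5.** By Gram–Schmidt completion, there is an orthogonal matrix $O$ close to $I$ with $O\mathbf 1=\mathbf 1$ and $Of_k=f_k'$ for $k\le d$. Replace each Laplacian $L$ of the family by

$$O\Big(L+\sum_{k=1}^d(\lambda_k'-\lambda_k)f_kf_k^T\Big)O^T.$$

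This matrix is symmetric, has zero row sums, and has the eigenpairs $(\lambda_k',f_k')$. It is close to $L$. Hence its off-diagonal entries remain negative, and both the strict Robinson inequalities and the gap after $\lambda_d$ persist. ∎

**Proof of Corollary 3.6.** Apply Theorem 3.4 with $b=n-2$, and let $\Phi=(f_1,\dots,f_d)$. Let $Z\in\mathbb R^{n\times d}$ have the centered configuration as its rows on $C$, and zero rows elsewhere. Then $\Phi^TZ=0$ and $\mathbf 1^TZ=0$. For small $\varepsilon$, the matrix

$$\Phi'=\Phi\,(I-\varepsilon^2Z^TZ)^{1/2}+\varepsilon Z$$

has orthonormal columns orthogonal to $\mathbf 1$. Its rows on $C$ are a translate of those of $\varepsilon Z$. Apply Proposition 3.5 to $\Phi'$, with distinct eigenvalues. ∎

## F Proofs of Theorem 4.1 and Corollary 4.2

### F.1 The lower bound

If $r>n/4$, Theorem 3.4 with $b=n-2$ gives $N(n,r)\ge r!\ge(r/e)^r\ge(n/11)^r$. This suffices for $n\ge11$, and the bound is trivial for $n<11$.

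If $r\le n/4$, take $|H|=r+2$ and $|C|=n-r-3$. In Lemma A.2, fix the two end items of $C$, and fix distinct angles in $(0,\theta^*)$ for $n-2r-1$ interior items. Leave the angles of the remaining $r-4$ items free. Each free item can be placed in any of $n-2r$ gaps, which yields at least $(n/2)^{r-4}$ orders.

On the fixed interior items, all the resulting vectors $x,y$ lie in one space of dimension two. There are $r-2$ other coordinates, and the sum of the entries is zero. Hence all these vectors lie in a subspace of $U_C$ of dimension $r-1$. Proposition C.1 gives $N(n,r)\ge(n/2)^{r-4}$. ∎

### F.2 The upper bound

We count orders with hyperplane arrangements, following Cover (1967). An arrangement of $m\ge s$ hyperplanes in $\mathbb R^s$ has at most $\sum_{i\le s}\binom mi\le(em/s)^s$ open cells (Matoušek, 2002, Section 6.1).

The same bound holds for the number of sets $\{l:\phi_l(\xi)>0\}$ defined by $m$ affine functions as $\xi$ ranges over $\mathbb R^s$. To see this, pick one point for each set and subtract a tiny positive constant from every function. The chosen points then lie in distinct open cells.

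One row of $A$ sorts the items on each side of its minimum. The next lemma limits the number of ways to split the items between the two sides. Balls are defined in Appendix D.2.

**Lemma F.1.** *If an order satisfies (1) strictly, every nonempty arc $T$ that omits at least two items is the union of at most two balls.*

**Proof.** Let $a\ne b$ be the items just before and just after $T$. For $i\in T$, let

$$B_i=\{i\}\cup\{j\ne i:A_{ij}>\max(A_{ia},A_{ib})\}.$$

By (1), $B_i\subset T$.

Call $i$ *left* if $A_{ia}\ge A_{ib}$, and *right* otherwise. Let $i$ be left, and let $j\in T$ precede $i$. The items $i,b,a,j$ are in circular order, so $A_{ia}<\max(A_{ib},A_{ij})$. Hence $A_{ij}>A_{ia}$ and $j\in B_i$. Symmetrically, if $i$ is right, $B_i$ contains all the items of $T$ that follow $i$.

If the first item of $T$ is right, or the last is left, one ball equals $T$. Otherwise some left item is immediately followed by a right item, and their two balls cover $T$. ∎

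Consider a family that shares all but its top $r$ eigenpairs. Its Laplacians have the form $L_0+\Psi\Theta\Psi^T$, where $L_0$ and $\Psi\in\mathbb R^{n\times r}$ are fixed and only $\Theta$ varies. Let $\psi_i$ be row $i$ of $\Psi$. The off-diagonal entries of row $i$ of $A$ are then fixed affine functions of $\Theta\psi_i\in\mathbb R^r$. Over the whole family, it follows that:

- there are at most $(en^2/r)^r$ possibilities for the set of comparisons $\{(j,k):j,k\ne1,\ A_{1j}>A_{1k}\}$;
- there are at most $n(en/r)^{r+1}$ balls, counting the threshold as one more parameter.

Write the order of a member as $(1,i_2,\dots,i_n)$. By the strict form of (1), the sequence $A_{1i_2},\dots,A_{1i_n}$ decreases up to its first minimum, and the terms after that minimum are increasing. So for some $2\le k\le n-1$, it is decreasing on $T=\{i_2,\dots,i_k\}$ and increasing on the remaining items.

The order is therefore determined by $T$ and by the comparisons in row $1$. By Lemma F.1,

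$$N(n,r)\le\big(n(en/r)^{r+1}\big)^2\,(en^2/r)^r=n^{r+2}(en/r)^{3r+2}.\qquad∎$$

### F.3 Approximate recovery

Take $|H|=r+2$, $|C|=n-r-3$ and $k=\lfloor(r-2)/2\rfloor$. Fix the two end items of $C$, and split its interior into $k$ groups whose sizes differ by at most one. Within each group, fix distinct angles $\varphi_i\in[0,\theta^*/k)$.

For each ordering of the groups, apply Lemma A.2 with $\theta_i=\varphi_i+j\theta^*/k$, where $j\in\{0,\dots,k-1\}$ is the rank of the group of $i$. On each group, the vectors $x$ and $y$ lie in the span of $(\sin\varphi_i)$ and $(\cos\varphi_i)$. Together they therefore span a subspace of $U_C$ of dimension at most $2k+1\le r-1$.

Enlarge this subspace to dimension $r-1$ and apply Proposition C.1. Use Proposition 3.5 to make the shared eigenvalues simple. We obtain $k!$ matrices that give the method the same input.

Draw one of them uniformly at random. For four items in four distinct groups, the true circular order is uniform over its three possibilities and independent of the output. The other four-item sets form a fraction $O(1/k+r/n)=O(1/r)$ of the total, since $r\le\sqrt n$. The expected agreement, averaged over the family, is thus at most $1/3+O(1/r)$. The same bound then holds for at least one of its members. ∎
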